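\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\wmin}{w_{\min}}

\title{Stretched-Exponential Cost of Annealed Importance Sampling\\ with Random-Walk Metropolis Moves\\ for a Mixture of Three Log-Concave Translates}
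\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulated tempering with random-walk Metropolis (RWM) moves mixes in polynomial time on mixtures of translates of a smooth, strongly log-concave density. We show that no such guarantee holds for annealed importance sampling (AIS), which replaces the random walk on the temperature ladder by a monotone sweep. We construct an equally weighted mixture of three translates in dimension $d$, with polynomial condition number, on which AIS with RWM moves needs $\exp(cd^{1/3})$ steps to estimate the normalizing constant. This holds for every predetermined cooling schedule that starts at inverse temperature at most $1/128$, and for all isotropic Gaussian step sizes, even if both are tuned to the target. The exponent $1/3$ and the number three are optimal. If the mixture weights are bounded below and the condition number and initial temperature are polynomial in $d$, a target-dependent schedule has cost $\exp(O(d^{1/3}\log^{2/3}d))$, and it has polynomial cost when there are two components.
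\end{abstract}

\section{Introduction}

Location mixtures are one of the few classes of multimodal targets for which tempering is provably efficient in high dimension. They have densities on $\R^d$ of the form
\begin{equation}\label{eq:target}
\pi^*(x)\propto e^{-U(x)},\qquad U(x)=-\log\sum_{j=1}^K w_je^{-f(x-\mu_j)},
\end{equation}
where the weights are positive and sum to one, $mI\preceq\nabla^2f\preceq LI$, and $\min f=f(0)=0$. Write $\kappa=L/m$, $D=\max_j|\mu_j|$, $\wmin=\min_jw_j$ and $\pi_\beta=e^{-\beta U}/Z_\beta$. Building on Ge, Lee and Risteski~\cite{GLR}, Zhou~\cite{Zhou} proved that simulated tempering with RWM moves has relaxation time polynomial in $d$, $\kappa$, $\log(1+LD^2)$ and $1/\wmin$. The ladder in that result runs from $\beta\le1/(4LD^2)$ to $\beta=1$.

Two costs are built into this algorithm. The temperature index moves diffusively, and the constants $Z_\beta$ have to be learned beforehand \cite[Remarks 4.2 and 4.6]{Zhou}. The classical way to avoid both is to sweep through the ladder in a fixed order and correct with an importance weight. This is annealed importance sampling~\cite{Jarzynski,NealAIS}, whose Markov chain version is the method of tempered transitions~\cite{NealTT}. In this work, we ask whether the polynomial guarantee survives that change.

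\subsection{Main Results}

We prove in Theorem~\ref{th:lower} that it does not. There is a target of the form~\eqref{eq:target} with
\[
K=3,\qquad w_j=1/3,\qquad D=1,\qquad L\le3d^{1/3},\qquad m\ge1/d,
\]
on which AIS with RWM moves needs $\exp(cd^{1/3})$ steps to estimate $Z_1/Z_{\beta_0}$ with relative error $1/2$. The algorithm is given exact samples at an initial inverse temperature $\beta_0\le1/128$, a condition met by the ladder of~\cite{Zhou}. The schedule must be monotone and fixed before the run. Otherwise, the temperatures, the time spent at each, and the step sizes are arbitrary. For schedules shorter than $\exp(cd^{1/3})$, the weights have stretched-exponentially large variance, and tempered transitions with an exact draw at $\beta_0$ have a stretched-exponentially small acceptance rate. On a six-component variant, starting colder does not help, since RWM at any $\beta_0>1/128$ is itself stretched-exponentially slow (Proposition~\ref{prop:cold}).

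Theorem~\ref{th:upper} shows that the example is nearly the worst possible. Suppose that $\wmin$ is bounded below and that $\kappa$ and $1/\beta_0$ are polynomial in $d$. Then some schedule, depending on the target, has cost $\exp(O(d^{1/3}\log^{2/3}d))$. For $K=2$, some schedule has polynomial cost.

To our knowledge, no superpolynomial lower bound for AIS on this class was known. The torpid examples of~\cite{WSH,GLR} have components of different shapes, and they defeat simulated tempering as well. Guo, Tao and Chen~\cite{GTC} bound the cost of AIS from above by the Wasserstein action of the annealing path and show that this action can be large. That limits their upper bound but does not bound the cost from below. The lower bounds of~\cite{CKSV} concern tempered Langevin dynamics without weights. On the positive side, \cite{AIJSW,Son} prove that Langevin AIS has cost polynomial in the inverse temperature for a fixed multi-well potential. Sequential Monte Carlo, which adds resampling, has polynomial guarantees for mixtures~\cite{LS}.

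\subsection{Proof Overview}

In our example, two coordinates of each component are nearly uniform on a rectangle. The side lengths depend on the norm $r$ of the remaining coordinates, and $r$ is close to $\sqrt{d/\beta}$. The three centers form a right triangle. As the system cools, the rectangle narrows horizontally, narrows vertically, widens horizontally, and widens vertically. Component~1 therefore separates first, with some mass $q>1/3$, and the other two share the rest. On heating, component~3 separates first. The masses at the middle of the loop are
\[
\Big(q,\ \frac{1-q}2,\ \frac{1-q}2\Big)\ \text{ on cooling},\qquad
\Big(\frac{1-q}2,\ \frac{1-q}2,\ q\Big)\ \text{ on heating}.
\]
This hysteresis reduces the overlap of the two path laws by a constant factor in every loop, unless the run is long enough to cross the barriers. Convexity lets us raise a barrier of height $B$ over a radial distance $\sqrt B$, so there is room for about $\sqrt{d/B}$ loops. The two effects balance at $B=d^{1/3}$.

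The main difficulty is to cover every schedule, including those that leave equilibrium or linger for a very long time. We write the Hellinger affinity of the two path laws as a matrix element of a product of self-adjoint contractions. Exponential weights tie the radius to the temperature. We then show that certain conditional expectations are conserved up to the norm lost by the product. A loop with little loss would have to produce both vectors above, which is impossible.

Several ingredients are borrowed. The heating process is the time reversal of Crooks~\cite{Crooks}, and cyclic driving of wells and barriers is familiar from stochastic pumps~\cite{RHJ}. The exponential weights follow Agmon~\cite{Agmon}. The estimate for conditional expectations resembles the two-scale method of~\cite{GOVW}. We compare Dirichlet forms with those of the components as in~\cite{GLR,Zhou}.

\subsection{Structure of the Paper}

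Section~\ref{sec:general} contains general facts about the path affinity, and Section~\ref{sec:setup} constructs the target. The lower and upper bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:disc} discusses limitations. Calculations with Gaussian proposals and mixture densities are collected in the appendices.

\section{General Results for Bounding the Path Affinity}\label{sec:general}

\subsection{Importance Weights and Hellinger Affinity}

A \emph{schedule} of length $n$ consists of nonrandom numbers $0<\beta_0\le\beta_1\le\dots\le\beta_{n+1}=1$ and $\sigma_1,\dots,\sigma_n>0$. Let $P_t$ be the Metropolis kernel with stationary density $\pi_{\beta_t}$ and proposal $N(x,\sigma_t^2I)$. A run of AIS draws $X_0\sim\pi_{\beta_0}$ and $X_t\sim P_t(X_{t-1},\cdot)$ for $1\le t\le n$. Its normalized weight is
\[
W=\prod_{t=0}^n\frac{\pi_{\beta_{t+1}}(X_t)}{\pi_{\beta_t}(X_t)}.
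\]
The run returns $(Z_1/Z_{\beta_0})W$, which can be computed from the values of $U$. Let $\bar W_N$ be the mean of $N$ independent copies of $W$.

\begin{definition}
$\Cost(\pi^*,\beta_0)$ is the least value of $(n+1)N$, over all $N$ and all schedules starting at $\beta_0$, such that $|\bar W_N-1|\le1/2$ with probability at least $3/4$.
\end{definition}

Let $\mathsf F$ be the law of the run and put $\mathsf R=W\mathsf F$. By reversibility, $\mathsf R$ is the law of the heating process $X_n\sim\pi_1$, $X_{t-1}\sim P_t(X_t,\cdot)$. The measure $\mathsf G=\sqrt W\,\mathsf F$ satisfies $\mathsf G(E)\le\sqrt{\mathsf F(E)\mathsf R(E)}$. Its total mass is the Hellinger affinity
\[
\cA=\E_{\mathsf F}\sqrt W.
\]
A tempered transition with an exact draw at $\beta_0$ generates a heating path from the current state and an independent cooling path. If their weights are $W$ and $W'$, it accepts the end of the cooling path with probability $\min\{1,W'/W\}$.

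\begin{lemma}\label{lm:affinity}
We have $\mathsf P(\bar W_N\ge1/2)\le\sqrt{2N}\cA$ and $\E_{\mathsf F}W^2\ge\cA^{-2}$. At stationarity, the tempered transition above is accepted with probability at most $\cA^2$.
\end{lemma}

\begin{proof}
The first bound follows from $\bar W_N^{1/2}\le N^{-1/2}\sum_iW_i^{1/2}$ and Markov's inequality. The second is H\"older's inequality $1=\E W\le\cA^{2/3}(\E W^2)^{1/3}$. For the third, use $\min\{1,W'/W\}\le\sqrt{W'/W}$ and $\E_{\mathsf R}W^{-1/2}=\cA$.
\end{proof}

\subsection{Operator Representation}

We use $\|\cdot\|$ for the norm of $L^2(\mathrm dx)$ and for operator norms. Put $\omega_\beta=\sqrt{\pi_\beta}$ and $S_t\psi=\omega_{\beta_t}P_t(\psi/\omega_{\beta_t})$. This is a self-adjoint contraction that preserves nonnegativity. It is also positive semidefinite, because the Gaussian kernel is, and $\min\{a,b\}=\int_0^\infty\ind_{a>u}\ind_{b>u}\dd u$. Substituting the definition of $W$ gives
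\begin{equation}\label{eq:product}
\mathsf G(X_t\in A_t\text{ for all }t)
=\langle\omega_1,\ \ind_{A_n}S_n\ind_{A_{n-1}}\cdots S_1\ind_{A_0}\,\omega_{\beta_0}\rangle .
\end{equation}
For $\psi=g\,\omega_{\beta_t}$, the form $\cE_t(\psi)=\langle\psi,(I-S_t)\psi\rangle$ equals the usual Dirichlet form of $g$ under $P_t$.

\begin{lemma}\label{lm:operator}
Let $0\preceq S\preceq I$ and $\cE(\psi)=\langle\psi,(I-S)\psi\rangle$. For any bounded $\cK$ and any $0\preceq A\preceq I$,
\begin{align}
\|S\psi\|^2&\le\|\psi\|^2-\cE(\psi),\label{eq:loss}\\
\|(S+\cK)\psi\|^2&\le\|\psi\|^2-\tfrac12\cE(\psi)+2\langle\psi,\cK\psi\rangle+3\|\cK\psi\|^2,\label{eq:perturb}\\
|\langle S\psi,AS\psi\rangle-\langle\psi,A\psi\rangle|&\le2\sqrt{\cE(\psi)\cE(A\psi)}+\cE(\psi).\label{eq:conserve}
\end{align}
\end{lemma}

\begin{proof}
The first inequality is $S^2\preceq S$. Put $v=(I-S)\psi$, so that $\|v\|^2\le\cE(\psi)$. For the second, expand the square and use $2|\langle v,\cK\psi\rangle|\le\frac12\|v\|^2+2\|\cK\psi\|^2$. The difference in the third equals $-2\langle v,A\psi\rangle+\langle v,Av\rangle$, and we apply Cauchy--Schwarz for the form $\cE$.
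\end{proof}

\section{Theoretical Setup for the Lower Bound}\label{sec:setup}

Except in Section~\ref{sec:upper}, $c$ and $C$ denote positive universal constants that may change from line to line, and $d$ is sufficiently large. Set
\[
p=d-3,\qquad B=p^{1/3},\qquad\ell=\sqrt B,\qquad\beta_*=1/128 .
\]
Write $x=(y,z)\in\R^{p+1}\times\R^2$ and $r=|y|$. Note that $\sqrt p=\ell B$.

\subsection{Target Distribution}

Let $H$ vanish on $(-\infty,0]$ and satisfy $H''(t)=6t(1-t)\ind_{[0,1]}(t)$. Then $0\le H'\le1$, $0\le H''\le2$, $(H')^2\le4H$ and $H(t)\ge t-1$.

Let $N_0=\lfloor B/1200\rfloor$ and $\rho_k=2\sqrt p-100k\ell$ for $0\le k\le6N_0$. All these radii lie in $[\frac32\sqrt p,2\sqrt p]$. We call $[\rho_k,\rho_{k-1}]$ \emph{stage} $k$, and we group the stages into $N_0$ consecutive \emph{cycles} of six. Choose a smooth function $a=(a_1,a_2)\colon[0,\infty)\to[\frac14,1]^2$ with the following properties.
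\begin{itemize}
\item It equals $(1,1)$ outside the stages, and within $10\ell$ of $\rho_k$ it takes the value in Table~\ref{tab:cycle}.
\item A coordinate with equal values at both ends of a stage is constant on that stage. Thus at most one coordinate varies at a time.
\item $|a_i'|\le1/(2\ell)$ and $|a_i''|\le1/(2B)$.
\end{itemize}
This is possible because each transition has length $80\ell$.

\begin{table}[ht]
\centering
\caption{One cycle. The last row is used in Section~\ref{sec:cells}.}\label{tab:cycle}
\medskip
\begin{tabular}{ccccccc}\hline
Position of $k$ in its cycle&1&2&3&4&5&6\\\hline
$a(\rho_k)$&$(1,1)$&$(\frac14,1)$&$(\frac14,\frac14)$&$(1,\frac14)$&$(1,1)$&$(1,1)$\\[2pt]
Index sets $J$ for stage $k$&123&123&1 and 23&3&123&123\\\hline
\end{tabular}
\end{table}

Define
\begin{equation}\label{eq:f}
f(y,z)=\frac{r^2}2+\sum_{i=1}^2\phi(z_i,a_i(r)),\qquad\phi(t,a)=B\,H(|t|-a)+\frac{t^2}{2p}.
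\end{equation}
Take $w_j=1/K$ and $\mu_j=(0,\zeta_j)$, where $\zeta_1=(1,0)$, $\zeta_2=(0,0)$ and $\zeta_3=(0,1)$. Our main example has $K=3$. We treat at the same time the case $K=6$, with $\zeta_{j+3}=\zeta_j+(10,0)$.

\begin{lemma}
The function $f$ is $C^2$, has $\min f=f(0)=0$, and satisfies $p^{-1}I\preceq\nabla^2f\preceq3BI$.
\end{lemma}

\begin{proof}
Smoothness holds because $a_i\ge1/4$ and $a$ is constant near $r=0$. The statement about the minimum is clear. In the variables $(r,z)$, the Hessian of $BH(|z_i|-a_i(r))$ is a positive semidefinite rank-one matrix of norm at most $2B+1$, plus $-BH'a_i''$ in the $(r,r)$ entry. The two rank-one matrices have orthogonal ranges, and the extra entries total at most $1/2$ in absolute value. The remaining eigenvalues of $\nabla^2f$ equal $\partial_rf/r\in[1/2,2]$.
\end{proof}

We have $U=r^2/2+V(r,z)$, where
\[
e^{-V}=\frac1K\sum_je^{-V_j},\qquad V_j(r,z)=\sum_i\phi(z_i-\zeta_{j,i},a_i(r)).
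\]
For a fixed value of $a$, the function $e^{-V_j}$ converges as $d\to\infty$ to the indicator of the rectangle $\zeta_j+[-a_1,a_1]\times[-a_2,a_2]$. The properties of $H$ and $a$ give
\begin{equation}\label{eq:Vbounds}
|\partial_rV_j|,\ |\partial_rV|\le\ell,\qquad(\partial_rV_j)^2\le V_j,\qquad|\nabla_zV|\le CB\ \text{ for }|z|_\infty\le2p.
\end{equation}
For $\beta\in[\beta_*,1]$, the integrals of $e^{-\beta V_j}$ and $e^{-\beta V}$ over $z$ lie in $[c,C]$, and $K^{-1}e^{-\beta V_j}\le e^{-\beta V}\le\sum_ie^{-\beta V_i}$.

\subsection{Transition Kernel}

By rotational symmetry in $y$, the pair $(r,z)$ is itself a Markov chain, and $W$ is a function of its path. From now until the end of Section~\ref{sec:lower}, we write $x=(r,z)$ and work in $L^2(\mathrm dr\,\mathrm dz)$ with $\pi_\beta\propto r^pe^{-\beta U}$. With $\varrho(\beta)=\sqrt{p/\beta}$,
\begin{equation}\label{eq:slope}
\partial_r\log\pi_\beta=\beta\Big(\frac{\varrho(\beta)^2-r^2}r-\partial_rV\Big).
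\end{equation}
Hence, where $|r-\varrho(\beta)|\ge2\ell$, the function $\log\pi_\beta$ decreases at rate at least $\beta\ell$ as $r$ moves away from $\varrho(\beta)$.

Let $\cX=\{|z|_\infty\le p\}$. For one step with parameters $(\beta,\sigma)$, let $P^\circ$ and $S^\circ$ be the parts of $P$ and $S$ that come from accepted proposals. We call a displacement $e=(s,v)\in\R\times\R^2$ \emph{long} if $|e|>1/8$ and \emph{short} otherwise. The next lemma is proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lm:kernel}
Let $\beta\in[\beta_*,1]$. If $\sigma>1/B$, then
\begin{equation}\label{eq:large}
\|\ind_{\{r\le20\sqrt p\}}S^\circ\|\le e^{-cB}.
\end{equation}
If $\sigma\le1/B$, fix $\rho\in[\sqrt p,3\sqrt p]$, and put $I=[\rho-200\ell,\rho+200\ell]$ and $\delta=\min\{\sigma,p^{-1/2}\}$. There is $\alpha=\alpha(\rho,\sigma)\in(0,1]$ such that the following hold.
\begin{enumerate}
\item[(i)] The long displacements contribute at most $e^{-cB^2}$ to the norm of $S^\circ$. From any point with $r\in I$, they are proposed with probability at most $e^{-cB^2}$.
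\item[(ii)] If $r\in I$, $|z|_\infty\le p+1$ and $e$ is short, then
\[
S^\circ(x,x+e)\le\frac{C\alpha}{\delta\sigma^2}\exp\Big(-\frac{c|s|}\delta-\frac{c|v|^2}{\sigma^2}\Big).
\]
If $\varrho(\beta)\in I$, the same bound holds for $P^\circ$.
\item[(iii)] If $\psi=g\omega_\beta$ is supported in $\cX$, $|s|\le\delta$ and $|v|_\infty\le\sigma$, then
\[
\int_{r\in I}[g(x+e)-g(x)]^2\pi_\beta(x)\dd x\le C\,\cE(\psi)/\alpha .
\]
\end{enumerate}
\end{lemma}

\section{Lower Bounds for Annealed Importance Sampling}\label{sec:lower}

\subsection{Main Results and Proof Outline}

\begin{theorem}\label{th:lower}
There is a universal $c_0>0$ such that the following holds for all large $d$. Let $\pi^*$ be the target of Section~\ref{sec:setup}, with $K=3$ or $K=6$. Every schedule with $\beta_0\le1/128$ and $n\le\exp(c_0d^{1/3})$ satisfies
\[
\cA\le\exp(-c_0d^{1/3}).
\]
Consequently, $\Cost(\pi^*,\beta_0)\ge\exp(c_0d^{1/3})$ for every $\beta_0\le1/128$.
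\end{theorem}

\begin{proof}
We choose $c_0$ last, so that $(n+1)e^{-cB}\le e^{-cB/2}$ for each of the finitely many constants $c$ in the proof. Let $\tau_k$ be the last $t$ with $\varrho(\beta_t)>\rho_k$. The steps of stage $k$ are those with $\tau_{k-1}<t\le\tau_k$. They satisfy $\varrho(\beta_t)\in(\rho_k,\rho_{k-1}]$, and hence $\beta_t\in[1/4,1/2]$. Define
\[
E_k=\cX\cap\{\rho_k-7\ell\le r\le\rho_{k-1}+7\ell\},\qquad M_k=\cX\cap\{|r-\rho_k|\le7\ell\}.
\]
By Lemma~\ref{lm:track} below, outside a set of $\mathsf G$-measure $C(n+1)e^{-cB}$,
\begin{equation}\label{eq:tube}
X_{\tau_k}\in M_k\quad\text{and}\quad X_t\in E_k\ \text{ for }\tau_{k-1}\le t\le\tau_k,\qquad\text{for all }k.
\end{equation}
We evaluate the measure of this event by~\eqref{eq:product}. If $\sigma_t>1/B$, the factor $\ind_{E_k}S_t\ind_{E_k}$ is dominated on nonnegative functions by $\ind_{E_k}+\ind_{E_k}S_t^\circ\ind_{E_k}$. By~\eqref{eq:large}, we may therefore delete all such steps at an additive cost of $(1+e^{-cB})^n-1$. What remains of stage $k$ is
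\[
T_k=\ind_{M_k}\Big(\prod_{\tau_{k-1}<t\le\tau_k,\ \sigma_t\le1/B}\ind_{E_k}S_t\ind_{E_k}\Big)\ind_{M_{k-1}},
\]
with later factors on the left. Lemma~\ref{lm:cycle} below shows that $\|T_{6i+6}\cdots T_{6i+1}\|^2\le1-\eta$ for a universal $\eta>0$. Thus
\[
\cA\le(1-\eta)^{N_0/2}+C(n+1)e^{-cB},
\]
which proves the first claim. The second follows from Lemma~\ref{lm:affinity}.
\end{proof}

\begin{remark}
Both targets have $\kappa\le3d^{4/3}$ and $D\le11$. By \cite[Corollary 4.3 and Remark 4.4]{Zhou}, simulated tempering with RWM moves and uniform level probabilities reaches constant accuracy on them in $O(d^6\log^2d)$ steps from a warm start.
\end{remark}

For $K=3$, a user who knows the target could start at a temperature where the rectangles overlap. The second copy in the six-component target closes this route.

\begin{proposition}\label{prop:cold}
Let $K=6$. For every $\beta\in[1/128,1]$ and $\sigma>0$, the RWM chain for $\pi_\beta$ has spectral gap at most $\exp(-cd^{1/3})$.
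\end{proposition}

\begin{proof}
The set $\{z_1>5\}$ and its complement both have probability at least $c$, so it suffices to bound the stationary flow between them. If $\sigma>1/B$, the flow is at most $\pi_\beta(r>20\sqrt p)+e^{-cB}$ by~\eqref{eq:large}, and the first term is at most $e^{-cB}$ by~\eqref{eq:slope}. If $\sigma\le1/B$, it is at most $\pi_\beta(|z_1-5|\le1)+e^{-cB^2}\le e^{-cB}$.
\end{proof}

\subsection{Localization of the Radius}

\begin{lemma}\label{lm:agmon}
There is a universal $\epsilon>0$ with the following property. Let $\beta\in[\beta_*,1]$, $\sigma>0$ and $\rho\in[\sqrt p,3\sqrt p]$. Choose a sign with $\pm(\rho-\varrho(\beta))\ge0$, and put
\[
u=\pm(r-\rho)/\ell,\qquad F=\epsilon B\min\{(u-6)_+,1\}.
\]
Then $\|e^FSe^{-F}\psi\|\le(1+e^{-cB})\|\psi\|$ for every $\psi$ supported in $\cX$.
\end{lemma}

\begin{proof}
Write $e^FSe^{-F}=S+\cK$, where $\cK(x,x')=S^\circ(x,x')(e^{F(x)-F(x')}-1)$. This kernel vanishes when both radii exceed $20\sqrt p$. For $\sigma>1/B$, \eqref{eq:large} thus gives $\|\cK\|\le2e^{\epsilon B-cB}$, which suffices if $\epsilon$ is small.

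Let $\sigma\le1/B$ and $\psi=g\omega_\beta$. We first show that
\begin{equation}\label{eq:hardy}
\alpha B\delta^2\,\|\psi\ind_{\{5\le u\le8\}}\|^2\le C\cE(\psi)+e^{-cB}\|\psi\|^2 .
\end{equation}
Put $\theta=\beta_*\ell/2$ and $e=(\mp\delta,0)$. By~\eqref{eq:slope}, on $\{4\le u\le9\}$,
\[
|\psi(x)|\le\omega_\beta(x)|g(x+e)-g(x)|+e^{-\theta\delta}|\psi(x+e)|.
\]
Let $\chi(r)=\exp(-\frac\theta2\operatorname{dist}(r,\{5\le u\le8\}))$ and $b=\|\chi\psi\ind_{\{4\le u\le9\}}\|$. A shift by $e$ changes $\chi$ by a factor of at most $e^{\theta\delta/2}$, and $\chi\le e^{-cB}$ on $\{u\le4\}$. Multiplying by $\chi$ and using Lemma~\ref{lm:kernel}(iii), we get
\[
b\le C\sqrt{\cE(\psi)/\alpha}+e^{-\theta\delta/2}b+e^{-cB}\|\psi\|.
\]
Since $\theta\delta\le1$ and $\alpha\le1$, this proves~\eqref{eq:hardy}.

The long displacements contribute at most $e^{\epsilon B-cB^2}$ to $\|\cK\|$, so we may discard them. For a short displacement, $|F(x)-F(x')|\le\epsilon\ell|s|$, and the difference vanishes unless both points have $u\in[5,8]$. The symmetric part of $\cK$ has kernel $S^\circ(x,x')[\cosh(F(x)-F(x'))-1]$. Lemma~\ref{lm:kernel}(ii), the bound $\ell\delta\le1/B$ and Schur's test now give
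\[
|\langle\psi,\cK\psi\rangle|+\|\cK\psi\|^2\le C\epsilon^2\alpha B\delta^2\,\|\psi\ind_{\{5\le u\le8\}}\|^2 .
\]
For small $\epsilon$, the claim follows from~\eqref{eq:perturb} and~\eqref{eq:hardy}.
\end{proof}

\begin{lemma}\label{lm:track}
In the setting of Theorem~\ref{th:lower}, \eqref{eq:tube} holds outside a set of $\mathsf G$-measure $C(n+1)e^{-cB}$.
\end{lemma}

\begin{proof}
Let $r_t$ be the radius of $X_t$, and let $t_0$ be the last time with $\beta_t\le\beta_*$, so that $t_0\le\tau_0$. By Lemma~\ref{lm:apriori} and $\mathsf G(E)\le\sqrt{\mathsf F(E)\mathsf R(E)}$, we may restrict to paths with $r_{t_0}\ge3\sqrt p$ and $X_t\in\cX$ for all $t\ge t_0$.

Put $\psi_{t_0}=\ind_{\cX\cap\{r\ge3\sqrt p\}}S_{t_0}\cdots S_1\omega_{\beta_0}$ and $\psi_t=\ind_\cX S_t\psi_{t-1}$ for $t>t_0$. Let $F_t$ be the weight of Lemma~\ref{lm:agmon} with the minus sign and $\rho=\min\{\varrho(\beta_t),3\sqrt p\}$. These weights decrease pointwise in $t$, and $F_{t_0}=0$ on the support of $\psi_{t_0}$. Hence $\|e^{F_t}\psi_t\|\le(1+e^{-cB})^n\le2$. By~\eqref{eq:product}, for each $t\ge t_0$, the remaining paths with
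\[
r_t<\min\{\varrho(\beta_t),3\sqrt p\}-7\ell
\]
have $\mathsf G$-measure at most $2e^{-\epsilon B}$.

Now apply the operators in reverse order to $\ind_\cX\omega_1$. Use the weights with the plus sign and $\rho=\varrho(\beta_t)$, for as long as $\varrho(\beta_t)\le2\sqrt p$. They decrease as $t$ decreases from $n+1$. The initial weighted norm is at most $2$ if $\epsilon$ is small, since $\pi_1(r\ge\sqrt p+6\ell)\le e^{-cB}$ by~\eqref{eq:slope}. So whenever $\varrho(\beta_{t+1})\le2\sqrt p$, the remaining paths with $r_t>\varrho(\beta_{t+1})+7\ell$ have $\mathsf G$-measure at most $4e^{-\epsilon B}$. A union bound over $t$ and the definition of $\tau_k$ give~\eqref{eq:tube}.
\end{proof}

\subsection{Conditional Expectations on Cells}\label{sec:cells}

Define the planar cells $\cC_{123}=(-3,3)^2$ and
\[
\cC_1=\cC_{123}\cap\{z_1>\tfrac12\},\quad\cC_{23}=\cC_{123}\cap\{z_1<\tfrac12\},\quad\cC_3=\cC_{123}\cap\{z_2>\tfrac12\}.
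\]
Suppose that $J$ is listed for stage $k$ in Table~\ref{tab:cycle} and that $r$ is within $10\ell$ of that stage. Then $\cC_J$ contains exactly the rectangles indexed by $J$, and its boundary is at sup-norm distance at least $1/4$ from every rectangle.

Let $\nu_r$ be the law of $z$ under $\pi_\beta$, given $r$ and $z\in\cC_J$. For $\psi=g\omega_\beta$, define
\[
\Pi_J\psi=\ind_{\cC_J}(z)\,\bar g(r)\,\omega_\beta,\qquad\bar g(r)=\nu_r(g(r,\cdot)).
\]
For each $r$, this is the orthogonal projection of $\psi(r,\cdot)$ onto the square root of the density of $\nu_r$. When $K=6$, we add to $\Pi_J$ the corresponding projection for $\cC_J+(10,0)$. The $\beta$-derivative of that square root has squared norm $\frac14\Var_{\nu_r}(V)\le C$. Hence
\begin{equation}\label{eq:Pibeta}
\|\Pi_J^{\beta}-\Pi_J^{\beta'}\|\le C|\beta-\beta'|\qquad\text{on }L^2(E_k),\quad\beta,\beta'\in[\tfrac14,\tfrac12].
\end{equation}

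\begin{lemma}\label{lm:cells}
Consider a step of stage $k$ with $\sigma\le1/B$, and take $\rho=\rho_k$ in Lemma~\ref{lm:kernel}. Let $\psi\in L^2(E_k)$. For each $J$ listed for that stage,
\begin{equation}\label{eq:formbound}
\cE(\Pi_J\psi)\le C\cE(\psi)+e^{-cB}\|\psi\|^2 .
\end{equation}
In the first and last stages of a cycle, we also have
\begin{equation}\label{eq:merged}
\|\psi-\Pi_{123}\psi\|^2\le\frac{C\,\cE(\psi)}{\alpha\sigma^2}+e^{-cB}\|\psi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For a function $h$ of $z$, let $h_j$ be its mean under the density proportional to $e^{-\beta V_j(r,\cdot)}$, and put
\begin{equation}\label{eq:W}
\cV_r(h)=\sum_j\int(h-h_j)^2e^{-\beta V_j}\dd z,\qquad\cW_r(h)=\cV_r(h)+e^{-cB}\int h^2e^{-\beta V}\dd z .
\end{equation}
If rectangles $i$ and $j$ overlap in area at least $1/2$, integrating over the overlap gives
\begin{equation}\label{eq:overlap}
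(h_i-h_j)^2\le C\cV_r(h).
\end{equation}

After normalization, $e^{-\beta V_j}$ is a product of two log-concave densities on $\R$ with bounded variance. The Poincar\'e constant of such a density is at most twelve times its variance~\cite{Bobkov}. In one dimension, apply this to $\int_0^1h(\cdot+\lambda\sigma)\dd\lambda$, whose derivative is $(h(\cdot+\sigma)-h)/\sigma$. This gives
\[
\Var(h)\le2\int_0^1\E[h(\cdot+\lambda\sigma)-h]^2\dd\lambda+\frac C{\sigma^2}\,\E[h(\cdot+\sigma)-h]^2 .
\]
Write $\pi(r)$ for the radial marginal of $\pi_\beta$. Tensorizing, integrating over $r$ and using Lemma~\ref{lm:kernel}(iii), we obtain
\begin{equation}\label{eq:Wbound}
\int\cW_r(g(r,\cdot))\,\pi(r)\dd r\le\frac{C\,\cE(\psi)}{\alpha\sigma^2}+e^{-cB}\|\psi\|^2 .
\end{equation}

In the first and last stages, $a=(1,1)$. Let $\tilde h$ equal $h_2$ on $\cC_{123}$, equal $h_5$ on its translate if $K=6$, and vanish elsewhere. Each $e^{-\beta V_j}$ has mass at most $e^{-cB}$ outside its own cell. So~\eqref{eq:overlap} gives $\sum_j\int(h-\tilde h)^2e^{-\beta V_j}\le C\cW_r(h)$. As $\Pi_{123}$ is an orthogonal projection, \eqref{eq:merged} follows from~\eqref{eq:Wbound}.

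For~\eqref{eq:formbound}, it suffices to treat one cell. Long displacements contribute at most $e^{-cB}\|\psi\|^2$ to $\cE(\Pi_J\psi)$ by Lemma~\ref{lm:kernel}(i). So do short displacements that cross $\partial\cC_J$, because their endpoint in $\cC_J$ has $V\ge BH(1/8)$. By Lemma~\ref{lm:kernel}(ii), the rest is at most
\[
\frac{C\alpha}\delta\int_{|s|\le1/8}e^{-c|s|/\delta}\,\Gamma(s)\dd s,\qquad\Gamma(s)=\int[\bar g(r+s)-\bar g(r)]^2\pi(r)\dd r .
\]
By~\eqref{eq:slope}, $\log\pi(r)$ is $C\ell$-Lipschitz on $I$. Splitting $s$ into equal pieces of length at most $\delta$ gives
\[
\Gamma(s)\le(1+|s|/\delta)^2e^{C\ell|s|}\sup_{|s'|\le\delta}\Gamma(s').
\]
Since $\ell\delta\le1/B$, it remains to bound $\alpha\Gamma(s)$ for $|s|\le\delta$. Write
\[
\bar g(r+s)-\bar g(r)=\nu_{r+s}\big(g(r+s,\cdot)-g(r,\cdot)\big)+(\nu_{r+s}-\nu_r)\big(g(r,\cdot)\big).
\]
Between $r$ and $r+s$, each $V_j$ changes by at most $1$. By Jensen's inequality and Lemma~\ref{lm:kernel}(iii), the first term contributes at most $C\cE(\psi)/\alpha$ to $\Gamma(s)$. By Lemma~\ref{lm:cov}, the square of the second is at most $Cs^2\cW_r(g(r,\cdot))$. As $|s|\le\sigma$, \eqref{eq:Wbound} completes the proof.
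\end{proof}

\subsection{Contraction over One Cycle}

\begin{lemma}\label{lm:cycle}
In the setting of Theorem~\ref{th:lower}, there is a universal $\eta>0$ such that $\|T_{6i+6}\cdots T_{6i+1}\|^2\le1-\eta$ for $0\le i<N_0$.
\end{lemma}

\begin{proof}
Number the stages of the cycle $1,\dots,6$. Suppose that some unit vector has squared norm above $1-\eta$ after the product is applied, and follow this vector $\psi$ through the factors. Let $\cE_t$ denote the form of step $t$, evaluated just before that step. By~\eqref{eq:loss}, $\sum_t\cE_t\le\eta$. The projections $\ind_{M_k}$ also remove squared norm at most $\eta$. We write $\approx$ for equality up to an error that tends to zero as $\eta\to0$ and $d\to\infty$, uniformly in the schedule and the cycle.

\emph{Conservation.} If $J$ is listed for stage $k$, then $\Pi_J$ preserves $L^2(E_k)$ and commutes there with $\ind_{M_k}$. By~\eqref{eq:conserve} and~\eqref{eq:formbound}, step $t$ changes $\|\Pi_J\psi\|^2$ by at most $C\cE_t+e^{-cB}$. Within the cycle, $\beta_t$ is monotone and varies by $O(1/B)$. So by~\eqref{eq:Pibeta}, updating the temperature in $\Pi_J$ costs $O(1/B)$ in total. It follows that
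\begin{equation}\label{eq:const}
\|\Pi_J\psi\|^2\text{ varies by at most }C\eta+o(1)\text{ during stage }k,
\end{equation}
and we may evaluate all the projections at one fixed $\beta$ of the cycle.

\emph{Mixing in stages 1 and 6.} Let $k\in\{1,6\}$. Take a $1$-Lipschitz function $\vartheta(r)\in[0,1]$ that equals $0$ on $M_{k-1}$ and $1$ on $M_k$. By Lemma~\ref{lm:kernel}(i) and (ii),
\[
\cE_t(\vartheta\psi)\le2\cE_t+C\alpha_t\sigma_t^2+e^{-cB}.
\]
During the stage, $\langle\psi,\vartheta\psi\rangle$ rises from $0$ to at least $1-\eta$. Summing~\eqref{eq:conserve} over its steps gives
\[
1-\eta\le C\eta+C\Big(\eta\sum_t\alpha_t\sigma_t^2\Big)^{1/2}+o(1).
\]
For small $\eta$, this forces $\sum_t\alpha_t\sigma_t^2\ge1$. Some step therefore has $\cE_t\le\eta\alpha_t\sigma_t^2$, and there~\eqref{eq:merged} gives $\|\Pi_{123}\psi\|^2\approx1$. By~\eqref{eq:const}, $\psi\approx\Pi_{123}\psi$ throughout stages 1, 2, 5 and 6.

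\emph{Comparison at the middle of the cycle.} At the end of stage 2, $a=(\frac14,1)$ on the support of $\psi$. As $d\to\infty$, the conditional density of $z$ becomes proportional to the $\beta$-th power of the number of rectangles containing $z$. Rectangle~1 has area $1$. Rectangles 2 and 3 cover area $1$ once and area $1/2$ twice. So $\cC_1$ has conditional probability $q+o(1)$ within $\cC_{123}$, where
\[
q=\frac2{4+2^\beta}\ge\frac2{4+\sqrt2}>0.36 .
\]
Hence $\|\Pi_1\psi\|^2\approx q$ and $\|\Pi_{23}\psi\|^2\approx1-q$. By~\eqref{eq:const}, the same holds for the vector $\psi^*$ at the end of stage 3. The two projections have orthogonal ranges and $\|\psi^*\|\le1$, so $\psi^*\approx\Pi_1\psi^*+\Pi_{23}\psi^*$. The rectangles are now disjoint congruent squares. Of the first three, only the third meets $\{z_2>1/2\}$. Therefore
\[
\|\ind_{\{z_2>1/2\}}\psi^*\|^2\approx(1-q)/2<0.32 .
\]
At the end of stage 4, we have $a=(1,\frac14)$ and $\psi\approx\Pi_{123}\psi$, so the same area calculation gives $\|\Pi_3\psi\|^2\approx q$. Applying~\eqref{eq:const} to stage 4 yields
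\[
\|\ind_{\{z_2>1/2\}}\psi^*\|^2\ge\|\Pi_3\psi^*\|^2\approx q>0.36 .
\]
For small $\eta$ and large $d$, this is a contradiction.
\end{proof}

\section{Optimality of the Exponent and the Number of Components}\label{sec:upper}

We return to a general target~\eqref{eq:target} on $\R^d$. In this section, constants depend only on $\wmin$. Recall that $K\le1/\wmin$.

\begin{theorem}\label{th:upper}
For every target~\eqref{eq:target} and every $\beta_0\in(0,1)$,
\[
\Cost(\pi^*,\beta_0)\le\Big(\frac{2d\kappa}{\beta_0}\Big)^{C}\exp\Big(Cd^{1/3}\log^{2/3}\frac e{\beta_0}\Big),
\]
where $C$ depends only on $\wmin$. If $K=2$, the exponential factor can be omitted. Both bounds are attained by a target-dependent schedule with $\sigma_t^2=1/(\beta_tLd)$.
\end{theorem}

Let $C_\beta=\int e^{-\beta f}$ and $\gamma_j=e^{-\beta f(\cdot-\mu_j)}/C_\beta$. Partition $\R^d$ into the sets $D_j$ on which $f(x-\mu_j)$ is smallest, breaking ties by index. These sets do not depend on $\beta$. For $\beta\le1$, concavity gives $\sum_jw_j\gamma_j\le e^{-\beta U}/C_\beta\le\max_j\gamma_j$. Consequently,
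\begin{equation}\label{eq:compare}
C_\beta\le Z_\beta\le KC_\beta,\qquad\pi_\beta\ge\wmin^2\gamma_j,\qquad\pi_\beta\le\gamma_j\ \text{ on }D_j .
\end{equation}
Define $b_{jk}(\beta)=-\log\int\sqrt{\gamma_j\gamma_k}\ge0$, and note that $\gamma_j(D_k)\le e^{-b_{jk}}$.

Fix $s\ge C_0\log(2d\kappa/\beta_0)$ with $C_0$ large, and put $\epsilon=\frac12\min\{1,\sqrt{s/d}\}$. Divide $[\beta_0,1]$ into
\begin{equation}\label{eq:windows}
N_1\le C(1+\sqrt{d/s})\log(e/\beta_0)
\end{equation}
intervals, called \emph{windows}, each with endpoint ratio at most $1+\epsilon$.

\begin{lemma}\label{lm:window}
For each window, there are an integer $n_1\le e^{Cs}$ and a partition $\mathcal P$ of $\R^d$ into unions of the $D_j$ such that the following hold for all $\beta$ in the window.
\begin{enumerate}
\item[(i)] Indices in different parts satisfy $b_{jk}(\beta)\ge49s$, and $\pi_\beta(A)\ge\wmin^2/2$ for $A\in\mathcal P$.
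\item[(ii)] Let $P$ be the RWM kernel with $\sigma^2=1/(\beta Ld)$. For every probability density $\nu\le6\wmin^{-2}\pi_\beta$,
\[
\Big\|\nu P^{n_1}-\sum_{A\in\mathcal P}\nu(A)\,\pi_\beta(\cdot\mid A)\Big\|_{\mathrm{TV}}\le e^{-s}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $X$ has a log-concave density $\gamma$ on $\R^d$, then $\Var(\log\gamma(X))\le d$~\cite{FMW}. Thus $(\log C_\beta)''\le d/\beta^2$. Since $b_{jk}$ is $\log C_\beta$ minus a convex function, $b_{jk}''\le d/\beta^2$. For $\beta,\beta'$ in the window, take a second difference at $\beta$ and use $b_{jk}(2\beta-\beta')\ge0$. This gives
\begin{equation}\label{eq:harnack}
b_{jk}(\beta')\le2b_{jk}(\beta)+4d\epsilon^2\le2b_{jk}(\beta)+s .
\end{equation}
By the pigeonhole principle, there is $u=100^is$ with $0\le i<K^2$ such that no $b_{jk}$ lies in $(u,100u]$ at the left endpoint of the window. Join $j$ and $k$ if $b_{jk}\le u$ there, and form $\mathcal P$ from the connected components. By~\eqref{eq:harnack}, throughout the window $b_{jk}\le3u$ on edges and $b_{jk}\ge49u$ between components. Together with~\eqref{eq:compare}, this proves (i).

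For our step size, RWM targeting $\gamma_j$ has spectral gap at least $c/(d\kappa)$ \cite[Corollary 35]{ALPW}. Write $\cE_P$ for the Dirichlet form of $P$. By~\eqref{eq:compare}, $\Var_{\gamma_j}(g)\le Cd\kappa\,\cE_P(g)$. On an edge, $\int\min\{\gamma_j,\gamma_k\}\ge\frac12e^{-6u}$, so $(\gamma_j(g)-\gamma_k(g))^2\le Cd\kappa e^{6u}\cE_P(g)$. Let $\Pi$ be conditional expectation given $\mathcal P$. Since $\pi_\beta\le\gamma_j$ on $D_j$,
\begin{equation}\label{eq:clusterPI}
\|g-\Pi g\|_{L^2(\pi_\beta)}^2\le e^{7u}\cE_P(g).
\end{equation}

Next, smoothness gives $\gamma_k(x+v)\le e^{\beta L|v|^2/2}\sqrt{\gamma_k(x)\gamma_k(x+2v)}$. Using $\min\{a,b\}\le a^{1/3}b^{2/3}$ and H\"older's inequality, we get
\[
\int\min\{\gamma_j(x),\gamma_k(x+v)\}\dd x\le e^{\beta L|v|^2/3}e^{-2b_{jk}/3}.
\]
The first factor on the right has mean at most $2$ under the proposal. So the stationary flow between different parts of $\mathcal P$ is at most $Ce^{-32u}$.

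Take $n_1=\lceil e^{10u}\rceil$ and $g=\nu/\pi_\beta$. Since $P^tg\le C$, the mass of each part changes by at most $Cn_1e^{-32u}$ in $n_1$ steps. Since $P$ is positive semidefinite, $\cE_P(P^{n_1}g)\le C/n_1$. These two bounds and~\eqref{eq:clusterPI} prove (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Convexity gives $f(\beta x)\le\beta f(x)$ for $\beta\le1$, and hence $Z_\beta\le K\beta^{-d}Z_1$. For $\beta\ge\beta_0$, any probability density $\nu\le e^{-\beta U}/Z_1$ therefore satisfies $\nu(e^{\beta U/2})\le K(2/\beta_0)^d$. It follows that
\begin{equation}\label{eq:moment}
\nu\big((\beta U)^2\big)\le M^2,\qquad M=Cd\log(e/\beta_0).
\end{equation}
This applies in particular to $\pi_\beta$, because $U\ge0$.

Refine the windows to a ladder $\beta_0=\beta^{(0)}<\dots<\beta^{(T)}=1$ with $\epsilon_i=\log(\beta^{(i)}/\beta^{(i-1)})\le M^{-3}$ and $T\le CM^4$. Write $\pi^{(i)}$ for the density at level $i$. Assign level $i$ to the window containing $[\beta^{(i-1)},\beta^{(i)}]$, and let $\mathcal P_i$ be the partition of that window. At each level $0<i<T$, run the number of steps given by Lemma~\ref{lm:window}. By~\eqref{eq:moment}, $0\le\log(Z_{\beta^{(i-1)}}/Z_{\beta^{(i)}})\le M\epsilon_i$. So $h_i=\log(\pi^{(i)}/\pi^{(i-1)})$ satisfies
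\[
h_i\le1,\qquad|h_i|\le\epsilon_i(\beta^{(i)}U+M).
\]

Let $\nu_i$ be the law of the heating process when it leaves level $i$. Then $\E_{\mathsf R}\log W=\sum_i\nu_i(h_i)$. By invariance and induction, $\nu_i\le e^{-\beta^{(i)}U}/Z_1$. Define the idealized laws
\[
\hat\nu_T=\pi_1,\qquad\hat\nu_i=\sum_{A\in\mathcal P_i}\hat\nu_{i+1}(A)\,\pi^{(i)}(\cdot\mid A).
\]
We have $\hat\nu_{i+1}\le2\wmin^{-2}\pi^{(i+1)}\le6\wmin^{-2}\pi^{(i)}$. Lemma~\ref{lm:window}(ii) thus gives $\|\nu_i-\hat\nu_i\|_{\mathrm{TV}}\le Te^{-s}$. By Cauchy--Schwarz and~\eqref{eq:moment}, for large $C_0$,
\[
\sum_i|\nu_i(h_i)-\hat\nu_i(h_i)|\le CM^2\sqrt{Te^{-s}}\le1 .
\]

For $A\in\mathcal P_i$,
\[
\pi^{(i)}(h_i\mid A)=\log\frac{\pi^{(i)}(A)}{\pi^{(i-1)}(A)}+\mathrm{KL}\big(\pi^{(i)}(\cdot\mid A)\,\big\|\,\pi^{(i-1)}(\cdot\mid A)\big).
\]
The conditional variance of $\beta U$ on $A$ is at most $CM^2$ throughout the window. So the divergence is at most $CM^2\epsilon_i^2$, and these bounds sum to at most $C$. The masses $\hat\nu_i(A)$ are constant within a window, so the logarithms telescope. Therefore
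\begin{equation}\label{eq:KL}
\E_{\mathsf R}\log W\le C+\sum_{\text{windows }[\beta,\beta']}\ \max_{A\in\mathcal P}\log\frac{\pi_{\beta'}(A)}{\pi_\beta(A)} .
\end{equation}

In general, take $s=C_0\log(2d\kappa/\beta_0)+d^{1/3}\log^{2/3}(e/\beta_0)$. Each summand is at most $\log(2/\wmin^2)$, and $N_1\le Cs$ by~\eqref{eq:windows}. So $\E_{\mathsf R}\log W\le Cs$.

If $K=2$, take $s=C_0\log(2d\kappa/\beta_0)$. A window with one part contributes zero. In a window with two parts, integrate $w_j^\beta\gamma_j\le e^{-\beta U}/C_\beta\le w_1^\beta\gamma_1+w_2^\beta\gamma_2$ over $D_j$. By Lemma~\ref{lm:window}(i),
\[
\pi_\beta(D_j)=\big(1+O(e^{-s})\big)\frac{w_j^\beta}{w_1^\beta+w_2^\beta}.
\]
Such a window contributes at most $(\beta'-\beta)\log(1/\wmin)+Ce^{-s}$ to~\eqref{eq:KL}. So $\E_{\mathsf R}\log W\le C$.

In both cases $n\le e^{Cs}$. Since $\E_{\mathsf R}(\log W)_-\le1$, Markov's inequality gives $\mathsf R(W>a)\le0.01$ for some $a\le e^{Cs}$. Truncating at $a$, as in~\cite{CD}, we obtain
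\[
\E|\bar W_N-1|\le\sqrt{a/N}+2\,\mathsf R(W>a)\le0.12\qquad\text{for }N=\lceil100a\rceil .
\]
One more use of Markov's inequality shows that $\Cost(\pi^*,\beta_0)\le e^{Cs}$.
\end{proof}

\section{Discussion}\label{sec:disc}

By~\eqref{eq:compare}, every component keeps a constant share of the mass at every temperature. Simulated tempering pays for changes in these shares only through a power of $\wmin$. AIS can pay for them again each time the components separate and merge. Inequality~\eqref{eq:harnack} limits how often that can happen, and our example attains the limit.

The lower bound concerns the importance weights, and it makes no claim about the unweighted law of $X_n$. It is proved for power tempering, predetermined monotone schedules and isotropic RWM moves. We have not treated Langevin proposals or adaptive schedules. The constant $c_0$ is very small, and the condition number of the example grows with $d$. The schedule in Theorem~\ref{th:upper} uses knowledge of the target, and a factor $\log^{2/3}d$ remains between the two bounds in the exponent.

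\appendix
\begin{center}\Large\textbf{Appendices}\end{center}

\section{Auxiliary Results for Gaussian Proposals}\label{app:kernel}

Let $y'=y+\sigma\xi$ with $\xi\sim N(0,I_{p+1})$, and let $r'=|y'|$. A Gaussian integral gives
\begin{equation}\label{eq:gauss}
G(\lambda):=\E e^{-\lambda(r'^2-r^2)}=(1+\varkappa)^{-(p+1)/2}\exp\Big(\frac{\lambda r^2\varkappa}{1+\varkappa}\Big),\qquad\varkappa=2\lambda\sigma^2 .
\end{equation}
Its logarithmic derivative with respect to $\varkappa$ is at most $(2\lambda r^2-p/2)/(1+\varkappa)$. So $G$ is decreasing on the range $0\le\lambda r^2\le p/4$. On that range we also have $G\le(1+\varkappa)^{-p/4}$, because $\varkappa/(1+\varkappa)\le\log(1+\varkappa)$.

\subsection{Proof of Lemma~\ref{lm:kernel}}

In the original coordinates, $S^\circ$ is dominated by the Gaussian convolution $Q_\sigma$. For $E=\{r\le20\sqrt p\}$, we have $\|\ind_EQ_\sigma\|^2=\|\ind_EQ_{\sqrt2\sigma}\ind_E\|$. Apply Schur's test with the function $e^{-r^2/1600}$. By~\eqref{eq:gauss}, this norm is at most $(1+\sigma^2/400)^{-p/4}$. Since $p/B^2=B$, this proves~\eqref{eq:large}.

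Now let $\sigma\le1/B$, and put $k=p/2-1$ and $b=rr'/\sigma^2$. Integrating the proposal over the sphere of radius $r'$ leads to $\int_{-1}^1(1-t^2)^ke^{-b(1-t)}\dd t$. Taking $b(1-t)$ as the new variable shows that the proposal density of $(r',z')$ is
\[
(r'/r)^{p/2}\,\iota(b)\,\varphi_\sigma(x'-x),\qquad\iota(b)=\E\Big(1-\frac Y{2b}\Big)_+^k .
\]
Here $Y\sim\mathrm{Gamma}(k+1,1)$ and $\varphi_\sigma$ is the density of $N(0,\sigma^2I_3)$. Hence
\begin{equation}\label{eq:Sexact}
S^\circ(x,x')=\iota(rr'/\sigma^2)\,\varphi_\sigma(x'-x)\,e^{-\beta|U(x')-U(x)|/2}.
\end{equation}
As $\iota\le1$, the first claim of (i) follows from Young's inequality. For the second, use $|r'-r|\le2\sigma|\xi\cdot y|/r+\sigma^2|\xi|^2/r$ and Gaussian tail bounds. The last term is $O(1/\ell)$ when $|\xi|^2\le2p$.

Let $r,r'$ be within distance $1$ of $I$, so that $b\ge cp^{5/3}$. Exponential tilting gives
\[
\iota(b)=\Big(1+\frac k{2b}\Big)^{-(k+1)}\E\Big[\Big(1-\frac{Y'}{2b}\Big)_+^ke^{kY'/(2b)}\Big],\qquad Y'=\frac Y{1+k/(2b)} .
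\]
The integrand is at most $1$. On the event $\{Y'\le p\}$, which has probability at least $1/2$, it is at least $e^{-kp^2/b^2}\ge c$. As $r$ and $r'$ vary, $b$ changes by a relative amount $O(1/B)$. So the logarithm of the prefactor changes by $O(p\sigma^2/B)=O(1)$. Thus $\iota(b)$ is within a constant factor of $\iota(\rho^2/\sigma^2)$. We define
\[
\alpha=\iota(\rho^2/\sigma^2)\,\delta/\sigma .
\]

By~\eqref{eq:Vbounds}, a short displacement from such a point with $|z|_\infty\le p+2$ satisfies
\[
c\sqrt p\,|s|-CB|v|\le|U(x+e)-U(x)|\le C\sqrt p\,|s|+CB|v| .
\]
Since $B\le1/\sigma$, the left inequality and~\eqref{eq:Sexact} give (ii) for $S^\circ$. If $\varrho(\beta)\in I$, then~\eqref{eq:slope} gives
\[
\frac{P^\circ(x,x+e)}{S^\circ(x,x+e)}=\frac{\omega_\beta(x+e)}{\omega_\beta(x)}\le e^{C\ell|s|+C|v|/\sigma}.
\]
This factor is absorbed by changing $c$ and $C$, because $\ell\delta\le1/B$.

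Finally, consider displacements with $|s|\le2\delta$ and $|v|_\infty\le2\sigma$. They change $\pi_\beta$ by a bounded factor, and $S^\circ\ge c\alpha/(\delta\sigma^2)$ on them by the right inequality above. In (iii), only points with $|z|_\infty\le p+1$ contribute. Average
\[
[g(x+e)-g(x)]^2\le2[g(x+e)-g(x+e')]^2+2[g(x+e')-g(x)]^2
\]
over $e'\in[-\delta,\delta]\times[-\sigma,\sigma]^2$, and integrate against $\pi_\beta(x)$. Each term on the right gives at most $C\cE(\psi)/\alpha$, which proves (iii).\qed

\subsection{Bounds on the Cooling and Heating Processes}

\begin{lemma}\label{lm:apriori}
Let $\beta_0\le\beta_*$, and let $t_0$ be the last time with $\beta_t\le\beta_*$. Then $\mathsf F(r_{t_0}<3\sqrt p)\le(n+2)e^{-cp}$, and $\mathsf R(X_t\notin\cX)\le e^{-cp}$ for every $t\ge t_0$.
\end{lemma}

\begin{proof}
Let $\Phi(r)=e^{-\beta_*r^2}$, and consider a step with $\beta\le\beta_*$. Condition on the proposed $z'$, and let $A(r')$ be the acceptance probability. Since $\partial_rU\le2r$, the function $A(r')e^{\beta_*r'^2}$ is nondecreasing. Considering $r'<r$ and $r'>r$ separately, we get
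\[
A(r')[\Phi(r')-\Phi(r)]\le A(r)\,e^{-\beta_*(r'^2-r^2)}[\Phi(r')-\Phi(r)].
\]
The right side has mean $A(r)\Phi(r)[G(2\beta_*)-G(\beta_*)]$, which is nonpositive for $r\le4\sqrt p$. By~\eqref{eq:gauss}, $\E\Phi(r')$ decreases in $r$, so it is at most $\Phi(4\sqrt p)$ for $r\ge4\sqrt p$. Thus $P\Phi\le\Phi+\Phi(4\sqrt p)$ everywhere.

For $r\le5\sqrt p$, we have $\partial_r\log\pi_{\beta_0}\ge p/r-2\beta_*r\ge\sqrt p/10$. Shifting $r$ by $\sqrt p$ shows that $\mathsf F(r_0<4\sqrt p)\le e^{-p/10}$. By Markov's inequality on the complementary event,
\[
\mathsf F(r_{t_0}<3\sqrt p)\le e^{-p/10}+(n+1)\,\Phi(4\sqrt p)/\Phi(3\sqrt p),
\]
which is the first claim.

For the second, we use the original coordinates. Since $U\ge0$, invariance and induction show that the density of $X_t$ under $\mathsf R$ is at most $e^{-\beta_{t+1}U}/Z_1\le e^{-\beta_*U}/Z_1$. We have $V\ge B(|z|_\infty-C)$ everywhere and $V\le C$ on $\{|z|_\infty\le1/4\}$. Hence $\mathsf R(X_t\notin\cX)\le C\beta_*^{-(p+1)/2}e^{-cBp}\le e^{-cp}$.
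\end{proof}

\section{Radial Derivative of the Conditional Law}

The next estimate holds uniformly in the height of the barrier inside the cell. The reason is that, apart from their overlap, the two separating groups change mass at the same relative rate.

\begin{lemma}\label{lm:cov}
Let $J$ be listed for stage $k$, let $r$ be within $10\ell$ of that stage, and let $\beta\in[1/4,1/2]$. With $\cW_r$ as in~\eqref{eq:W}, every $h\in L^2(e^{-\beta V}\mathrm dz)$ satisfies
\[
|\partial_r\,\nu_r(h)|^2\le C\,\cW_r(h).
\]
\end{lemma}

\begin{proof}
In stages 1 and 6 of a cycle, $\nu_r$ does not depend on $r$. Otherwise, split $J$ into groups $J_1$ and $J_2$ as follows. Use $\{1\},\{2,3\}$ in stage 2 and $\{3\},\{1,2\}$ in stage 5. Use $\{2\},\{3\}$ for $J=23$ in stage 3. If $J$ is a singleton, take $J_1=J$ and omit the terms involving $J_2$ or $\Xi$ below. All integrals are over $z\in\R^2$.

Put $A_i=\sum_{j\in J_i}e^{-V_j}$ and $G_i=A_i^\beta$. The centers in a group agree in the coordinate whose half-width $a$ is varying. So each $\int G_i$ is a constant times $\int_\R e^{-\beta\phi(t,a(r))}\dd t$, and
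\[
\lambda:=\partial_r\log\int G_1=\partial_r\log\int G_2 .
\]
By Jensen's inequality and~\eqref{eq:Vbounds},
\begin{equation}\label{eq:fisher}
\int G_i\,(\partial_r\log A_i)^2\le\sum_{j\in J_i}\int V_je^{-\beta V_j}\le C .
\end{equation}
In particular, $|\lambda|\le C$. Let $c_i=h_j$ for some $j\in J_i$. By~\eqref{eq:overlap},
\begin{equation}\label{eq:group}
\int(h-c_i)^2G_i\le C\cV_r(h).
\end{equation}

Let $\Xi=G_1+G_2-(A_1+A_2)^\beta$ and $G_\wedge=\min\{G_1,G_2\}$. Then $0\le\Xi\le G_\wedge$. Also,
\[
0\le A_1\frac{\partial\Xi}{\partial A_1}=\beta G_1\Big[1-\Big(1+\frac{A_2}{A_1}\Big)^{\beta-1}\Big]\le G_1\min\Big\{1,\frac{A_2}{A_1}\Big\}\le G_\wedge,
\]
and likewise for $A_2$. Hence
\begin{equation}\label{eq:Xi}
|\partial_r\Xi|\le G_\wedge\big(|\partial_r\log A_1|+|\partial_r\log A_2|\big).
\end{equation}

The density of $\nu_r$ is proportional to
\[
G_J:=K^\beta e^{-\beta V}\ind_{\cC_J}=G_1+G_2-\Xi+\Xi_0,
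\]
where the last equality defines $\Xi_0$. Inside $\cC_J$, apply the preceding calculation to the groups $J$ and its complement. Outside $\cC_J$, we have $\Xi_0=-(A_1+A_2)^\beta$. Together these give
\[
|\Xi_0|+|\partial_r\Xi_0|\le C\ell\,\Theta,\qquad\Theta=\ind_{\cC_J}\sum_{j\notin J}e^{-\beta V_j}+\ind_{\cC_J^c}\sum_{j\in J}e^{-\beta V_j}.
\]
Here $\Theta\le Ce^{-\beta V}$ and $\int\Theta\le e^{-cB}$.

Write $\bar h=\nu_r(h)$. Since $\int(h-\bar h)G_J=0$,
\[
\partial_r\nu_r(h)=\frac1{\int G_J}\int(h-\bar h)\,(\partial_r-\lambda)(G_1+G_2-\Xi+\Xi_0),
\]
and $\int G_J\ge c$. We show that each term is $O(\sqrt{\cW_r(h)})$. For $\Xi_0$, this follows from Cauchy--Schwarz and the bounds on $\Theta$. For $G_i$, we have $\int(\partial_r-\lambda)G_i=0$. We may thus replace $\bar h$ by $c_i$ and apply~\eqref{eq:fisher} and~\eqref{eq:group}.

By~\eqref{eq:fisher} and~\eqref{eq:Xi}, the square of the term with $\Xi$ is at most $C\int(h-\bar h)^2G_\wedge$. By~\eqref{eq:group} and convexity, $\int(h-c')^2G_\wedge\le C\cV_r(h)$ for every $c'$ between $c_1$ and $c_2$. Finally, $G_J=G_1+(G_2-\Xi)+\Xi_0$ with $0\le G_2-\Xi\le G_2$. So~\eqref{eq:group} shows that $\bar h$ is within $C\sqrt{\cW_r(h)}$ of such a number $c'$. This bounds the last term.
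\end{proof}

\end{document}
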